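# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN A SEMIPARAMETRIC VARIANCE FUNCTION MODEL

Claude

*Autonomous unpublished manuscript*

Müller and Zhao (1995) showed that the parameters linking the variance to a smooth mean function in fixed design regression can be estimated at rate $\sqrt n$, with a normal limit. We give a short, self-contained proof that needs no uniform rates for the kernel estimates. One fourth moment bound disposes of all nonlinear terms, and the linear term is identified from the near symmetry of the smoothing matrix. As in the original, the errors are independent, the curves are undersmoothed, and boundary effects are trimmed or corrected. Bounded eighth moments suffice, the kernel need not be smooth, and the lower bound on the bandwidth $b$ becomes $nb^2\to\infty$, which cannot be weakened. A sign in the limiting covariance is corrected.

*Key words and phrases.* Heteroscedasticity, kernel smoothing, nonparametric regression, plug-in estimator, undersmoothing.

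## 1. Introduction.

The spread of a response often changes with its mean. Suppose that we observe

$$y_i=g(t_i)+\delta_i,\qquad 1\le i\le n, \tag{1.1}$$

at fixed points $t_i\in[0,1]$, with independent centered errors of variance $\sigma^2(t_i)$. Müller and Zhao (1995), cited below as MZ, leave the smooth function $g$ unspecified and postulate

$$G(\sigma^2(t))=\sum_{l=0}^{p-1}\theta_lH_l(g(t)),\qquad H_0\equiv1, \tag{1.2}$$

where $G$ and the $H_l$ are known. They estimate $\beta=(\theta_0,\dots,\theta_{p-1})^T$ by least squares, after inserting kernel estimates of $g$ and $\sigma^2$. Their main result, Theorem 4.3, is that $\sqrt n(\hat\beta-\beta)$ is asymptotically normal.

The original proof, the only one we know of, first derives uniform rates for both curve estimates. This takes a discretization, a truncation and bounds from Müller and Stadtmüller (1987). The variance estimate, the links and the least squares matrices are then expanded one after another, and sums of kernel weights are approximated by integrals.

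We replace these steps by two observations. First, let $D_i$ be the error made at $t_i$ in smoothing the pairs $(y_j,y_j^2)$. Expanding a fourth power gives $E\sum|D_i|^4=O(1/(nb^2))$. This one bound makes both $\max|D_i|$ and $n^{-1/2}\sum|D_i|^2$ negligible, which is all that a single Taylor expansion of the normal equations requires. Second, the linear term depends on the column sums of the smoothing matrix. Away from the boundary this matrix is nearly symmetric and its rows sum to one, so its columns nearly do. Lyapunov's central limit theorem finishes the proof. No lemma of MZ is used.

Linearizing and then interchanging the order of summation is the usual plan for plug-in estimators. MZ follow it too; see also Goldstein and Messer (1992) and Newey and McFadden [(1994), Section 8]. Our bias calculation is the classical one [Gasser and Müller (1984)], and bounding a maximum by a sum of powers is an old device. Symmetry of smoother weights was studied for other purposes by Linton (2001).

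Among related limit theorems, Mason, Nadaraya and Sokhadze (2010) treat integral functionals of a density by means of McDiarmid's inequality. Babilua, Nadaraya and Sokhadze (2014) treat functionals of the Gasser–Müller estimate of a regression function. Dette and Wieczorek (2008) estimate and test a constant coefficient of variation under a random design.

Sections 2 and 3 fix the assumptions and the estimators. The theorem is stated and compared with the original in Section 4, and applied to testing in Section 5. Section 6 contains the one auxiliary lemma, and Section 7 the proofs. The uniform rates of MZ, which have their own interest, are bypassed and not reproved.

## 2. The model.

Dependence on $n$ is suppressed in the notation. We write $h=(H_0,\dots,H_{p-1})^T$ and assume the following.

**(A1)** $t_i=F^{-1}((i-1)/(n-1))$, where the distribution function $F$ on $[0,1]$ has a density $f$ that is Lipschitz continuous and strictly positive on $[0,1]$.

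**(A2)** For each $n$ the $\delta_i$ are independent, with $E\delta_i=0$, $E\delta_i^2=\sigma^2(t_i)$, $E\delta_i^3=\mu_3(t_i)$ and $E\delta_i^4=\mu_4(t_i)$. The functions $\mu_3,\mu_4$ are continuous, and $\sup_{i,n}E\delta_i^8<\infty$.

**(A3)** $g,\sigma^2\in\mathscr C^k([0,1])$ for an integer $k\ge2$.

**(A4)** Relation (1.2) holds, and $G$ and $h$ are twice continuously differentiable on open sets containing the ranges of $\sigma^2$ and $g$, respectively.

All four conditions follow from (M1)–(M8) of MZ. Because (A4) is local, it also admits logarithmic links for positive curves.

## 3. The estimators.

**3.1. Curve estimates.** Put $s_0=0$, $s_n=1$ and $s_j=(t_j+t_{j+1})/2$ otherwise. With $K_b(u)=b^{-1}K(u/b)$, let

$$W_j(t)=\int_{s_{j-1}}^{s_j}K_b(t-u)\,du, \tag{3.1}$$

$$\hat g(t)=\sum_jW_j(t)y_j,\qquad \hat\sigma^2(t)=\sum_jW_j(t)y_j^2-\hat g(t)^2 .$$

The kernel and the bandwidth are subject to two conditions.

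**(S1)** $K$ is bounded, measurable, even and zero outside $[-1,1]$, with $\int K=1$ and $\int K(u)u^l\,du=0$ for $0<l<k$.

**(S2)** $nb^2\to\infty$ and $n^{1/2}b^k\to d^*\in[0,\infty)$.

In particular, $b\to0$ and $nb\to\infty$. Set $B=((-1)^k/k!)\int K(u)u^k\,du$.

The estimates are used on a compact interval $I\subset[0,1]$. MZ assume that boundary effects on $I$ have been removed by shrinking $I$, by modifying the weights, or by periodicity (see the end of their Section 3.1 and their Lemma 6.3). We express this convention as follows.

**(S3)** For $t\in I\setminus[b,1-b]$, (3.1) is replaced by nonrandom weights $W_j(t)=O(1/(nb))$ that vanish unless $t_j$ is within $c_0b$ of $\{0,1\}$, for a constant $c_0\ge2$. These weights satisfy
$$\sum_jW_j(t)\varphi(t_j)-\varphi(t)=O\big(b^k+(nb)^{-1}\big)\quad\text{for }\varphi=g\text{ and }\varphi=g^2+\sigma^2 .$$
The bounds are uniform in $j$ and $t$.

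If $I\subset(0,1)$, this condition is void for large $n$. For $I=[0,1]$ it is met by the usual modifications; see the end of Section 6.

**3.2. Parameter estimates.** Let $q$ be a continuous weight function on $I$, and let $\sum'$ denote summation over the $i$ with $t_i\in I$. The weighted least squares estimate is

$$\hat\beta=\hat\Sigma_0^{-1}\,\frac1n{\sum}'q(t_i)h(\hat g(t_i))\,G(\hat\sigma^2(t_i)),\qquad \hat\Sigma_0=\frac1n{\sum}'q(t_i)h(\hat g(t_i))h(\hat g(t_i))^T. \tag{3.2}$$

It is given an arbitrary value when the right side is undefined. For $I=[0,1]$, this is the estimate (3.6) of MZ.

## 4. Asymptotic normality.

Omitting the argument $t$, put

$$\Gamma=G'(\sigma^2),\qquad L=\sum_l\theta_lH_l'(g),\qquad v=\Gamma^2(\mu_4-\sigma^4)-2\Gamma L\mu_3+L^2\sigma^2, \tag{4.1}$$

$$\Sigma_0=\int_Ifq\,h(g)h(g)^T,\qquad \Sigma_1=\int_Ifq^2v\,h(g)h(g)^T,$$

$$\eta=d^*B\int_Ifq\,h(g)\Big\{\Gamma\big[(g^2+\sigma^2)^{(k)}-2gg^{(k)}\big]-Lg^{(k)}\Big\}.$$

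**THEOREM 4.1.** *Assume* (A1)–(A4) *and* (S1)–(S3), *and let $\Sigma_0$ be nonsingular. Then*

$$\sqrt n(\hat\beta-\beta)\to_{\mathscr L}\mathscr N(\Sigma_0^{-1}\eta,\ \Sigma),\qquad \Sigma=\Sigma_0^{-1}\Sigma_1\Sigma_0^{-1}.$$

The case $I=[0,1]$ is Theorem 4.3 of MZ, including the bias term. Their statement also presupposes that $\Sigma_0$ is nonsingular, which their (M9) guarantees when $q>0$. We do not need their kernel regularity condition (K3), their bandwidth condition (K4), or moments beyond the eighth.

Two differences call for comment. The first concerns their condition (K5), whose first half reads $nb^2(\log n)^2\to\infty$ in the text at our disposal. Their proof discards terms of order $n^{1/2}\log n/(nb)$, so the intended condition is evidently $nb^2/(\log n)^2\to\infty$. Our condition $nb^2\to\infty$ is weaker than this, and the next example shows that nothing weaker still will do. The obstruction is a small bandwidth bias of the kind studied by Cattaneo and Jansson (2018).

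**EXAMPLE 4.1.** Let $p=1$, $G=\mathrm{id}$, $f\equiv q\equiv1$, $g\equiv0$, $k=2$ and $I=[\frac14,\frac34]$. Take standard normal errors and $K=\frac12$ on $[-1,1]$. Then $\theta_0=1$, $\eta=0$ and $\Sigma=4$. We show in Section 7 that, whenever $b\to0$ and $nb\to\infty$,

$$\sqrt n(\hat\theta_0-1)=Z_n-\frac{1+o_p(1)}{2\sqrt n\,b},\qquad Z_n\to_{\mathscr L}\mathscr N(0,4). \tag{4.2}$$

The limit is therefore $\mathscr N(0,4)$ if and only if $nb^2\to\infty$. The choice $b=n^{-1/2}$ satisfies (K4) and the literal reading of (K5), but gives the limit $\mathscr N(-\frac12,4)$.

The second difference is the sign of the term $2\Gamma L\mu_3$ in (4.1), which is positive in (4.6) of MZ. This is a slip in their final covariance calculation; the summands in their (7.14) lead to the negative sign. It has no effect under homoscedasticity or for symmetric errors. The sign can be checked directly.

**EXAMPLE 4.2.** Let the $y_i$ be Bernoulli variables with $g(t)=(1+t)/3$. Take $q\equiv1$, $G=\mathrm{id}$ and $h(x)=(1,x,x^2)^T$, so that $\beta=(0,1,-1)^T$. Since $y_i^2=y_i$, we have $\hat\sigma^2=\hat g-\hat g^2$, and hence $\hat\beta=\beta$ whenever (3.2) is defined. Here $L=1-2g$, $\mu_3=\sigma^2L$ and $\mu_4-\sigma^4=\sigma^2L^2$. Thus (4.1) gives $v=0$, as it must, whereas the positive sign would give $4\sigma^2L^2$.

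## 5. Application to testing.

Let $\Xi$ be a $\nu\times p$ matrix, and consider the hypothesis $\Xi\beta=\zeta_0$. Homoscedasticity, $\theta_1=\dots=\theta_{p-1}=0$, is of this form. With $\hat m_r(t)=\sum_jW_j(t)y_j^r$, put

$$\hat\mu_3=\hat m_3-\hat g^3-3\hat g\hat\sigma^2,\qquad \hat\mu_4=\hat m_4-\hat g^4-6\hat g^2\hat\sigma^2-4\hat g\hat\mu_3 .$$

Form $\hat v$ by inserting $\hat g,\hat\sigma^2,\hat\mu_3,\hat\mu_4$ and $\hat\beta$ into (4.1), and let

$$\hat\Sigma_1=\frac1n{\sum}'q^2(t_i)\hat v(t_i)h(\hat g(t_i))h(\hat g(t_i))^T,\qquad \hat\Sigma=\hat\Sigma_0^{-1}\hat\Sigma_1\hat\Sigma_0^{-1}.$$

Apart from the corrected sign, the statistic of MZ is

$$T_n=n(\Xi\hat\beta-\zeta_0)^T(\Xi\hat\Sigma\Xi^T)^{-1}(\Xi\hat\beta-\zeta_0).$$

By a *local sequence* we mean a sequence of models in which $\sigma^2,\mu_3,\mu_4$ and $\beta=\beta_n$ depend on $n$ and converge uniformly to those of a fixed model. We require that the variance functions stay bounded in $\mathscr C^k$, that (1.2) holds for each $n$, and that the bounds in (A2) and (S3) are uniform in $n$. The matrix $\Sigma$ refers to the limiting model.

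**COROLLARY 5.1.** *Under the assumptions of Theorem* 4.1, *$\hat\Sigma\to_P\Sigma$. Suppose also that $d^*=0$ and that $\Xi\Sigma\Xi^T$ is nonsingular. Then $T_n\to_{\mathscr L}\chi^2_\nu$ if $\Xi\beta=\zeta_0$. Along a local sequence with*
$$n(\Xi\beta_n-\zeta_0)^T(\Xi\Sigma\Xi^T)^{-1}(\Xi\beta_n-\zeta_0)\to\rho^2,$$
*the limit is the noncentral distribution $\chi^2_\nu(\rho^2)$.*

## 6. An auxiliary result on the weights.

By the mean value theorem,

$$\Delta_i:=t_{i+1}-t_i=\frac1{(n-1)f(u_i)}\quad\text{for some }u_i\in[t_i,t_{i+1}]. \tag{6.1}$$

The spacings are thus of exact order $1/n$, and an interval of length $O(b)$ contains $O(nb)$ design points. We take $n$ so large that all $\Delta_i\le b$.

Call an index $j$ *regular* if $t_j$ is farther than $2c_0b$ from $0$, from $1$ and from the endpoints of $I$. Only $O(nb)=o(n)$ indices are not regular. Suppose that $\varphi$ is continuous on $I$ and zero elsewhere, and that $x_j$ is a bounded array with $x_j=\varphi(t_j)+o(1)$ uniformly over regular $j$. Convergence of the Riemann sums of $\varphi\circ F^{-1}$ then gives

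$$\frac1n\sum_jx_j\to\int_If\varphi. \tag{6.2}$$

Write $w_{ij}=W_j(t_i)$ for $t_i\in I$ and $1\le j\le n$, and let $m=(g,\ g^2+\sigma^2)^T$.

**LEMMA 6.1.** *Assume* (A1), (A3), (S1), (S3), *$b\to0$ and $nb\to\infty$. The following hold uniformly in the indices.*

(a) *$w_{ij}=O(1/(nb))$, and every row and column of $(w_{ij})$ has $O(nb)$ nonzero entries.*

(b) *Under* (S2), *the vectors $r_i=\sqrt n\{\sum_jw_{ij}m(t_j)-m(t_i)\}$ are bounded, and $r_i=d^*Bm^{(k)}(t_i)+o(1)$ for regular $i$.*

(c) *If a matrix function $A$ is continuous on $I$ and zero elsewhere, then $\bar A_j=\sum'A(t_i)w_{ij}$ is bounded, and $\bar A_j=A(t_j)+o(1)$ for regular $j$.*

PROOF. (a) An unmodified weight is at most $\sup|K|\,(s_j-s_{j-1})/b$ in absolute value and vanishes if $|t_i-t_j|>2b$. The modified rows number $O(nb)$ and are covered by (S3).

(b) Let $t\in[b,1-b]$. Replacing $m(t_j)$ by $m(u)$ on $[s_{j-1},s_j]$, and then applying Taylor's formula with (S1), gives

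$$\begin{aligned}\sum_jW_j(t)m(t_j)&=\int K(u)\,m(t-bu)\,du+O(n^{-1})\\&=m(t)+b^kBm^{(k)}(t)+o(b^k)+O(n^{-1}).\end{aligned} \tag{6.3}$$

The remainders are uniform because $m^{(k)}$ is uniformly continuous. Now use (S2). In the modified rows, $r_i$ is bounded by (S2) and (S3).

(c) Boundedness follows from (a). Let $j$ be regular and put $N_j=\{i:|t_i-t_j|\le2b\}$. Only unmodified rows $i\in N_j$ contribute to $\bar A_j$. If $t_j\notin I$, none of these $t_i$ lies in $I$, and $\bar A_j=0=A(t_j)$.

If $t_j\in I$, all of them lie in $I$, and $1<i,j<n$. Since $K$ is even,

$$w_{ij}=\int_{t_i-s_j}^{t_i-s_{j-1}}K_b(u)\,du,\qquad w_{ji}=\int_{s_{i-1}-t_j}^{s_i-t_j}K_b(u)\,du .$$

The lower limits differ by $(\Delta_{i-1}-\Delta_j)/2$ and the upper limits by $(\Delta_{j-1}-\Delta_i)/2$. For $i\in N_j$ both differences are $O(b/n)$, by (6.1) and the Lipschitz continuity of $1/f$. As $K_b=O(1/b)$, we get $w_{ij}=w_{ji}+O(1/n)$. Row $j$ sums to $\int K=1$, so

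$$\sum_{i\in N_j}w_{ij}=1+O(b).$$

Finally, $A(t_i)=A(t_j)+o(1)$ uniformly over $i\in N_j$, and $\sum_i|w_{ij}|=O(1)$ by (a). ∎

The calculation (6.3) also verifies (S3) in the standard cases. It gives a bias $O(b^k+n^{-1})$ for boundary kernels of order $k$ with uniformly bounded values and supports [cf. Müller (1991)]. It does the same for a kernel wrapped around the circle when $g$ and $\sigma^2$ have periodic $\mathscr C^k$ extensions. Taylor's formula likewise covers weights of size $O(1/(nb))$, supported within $O(b)$ of $t$, that reproduce polynomials of degree less than $k$.

## 7. Proofs.

PROOF OF THEOREM 4.1. The vectors $\varepsilon_j=(y_j,y_j^2)^T-m(t_j)$ are independent and centered, and by (A2) their fourth moments are bounded. The smoothing error at $t_i\in I$ is

$$D_i=\sum_jw_{ij}(y_j,y_j^2)^T-m(t_i)=n^{-1/2}r_i+\sum_jw_{ij}\varepsilon_j .$$

Define
$$\psi(x,z)=h(x)\{G(z-x^2)-h(x)^T\beta\}.$$
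By (A4), $\psi$ vanishes on the compact curve $m(I)$ and has bounded second derivatives within some distance $\kappa>0$ of it. Whenever (3.2) is defined, it can be written as

$$\sqrt n(\hat\beta-\beta)=\hat\Sigma_0^{-1}S_n,\qquad S_n=n^{-1/2}{\sum}'q(t_i)\,\psi(m(t_i)+D_i). \tag{7.1}$$

*Step 1: the nonlinear terms.* For independent centered real variables $\xi_j$, expanding the fourth power shows that

$$E\Big(\sum_ja_j\xi_j\Big)^4\le3\Big(\sum_ja_j^2\Big)^2\max_jE\xi_j^4 .$$

Apply this to each coordinate of $\sum_jw_{ij}\varepsilon_j$. By Lemma 6.1, $\sum_jw_{ij}^2=O(1/(nb))$ and $r_i=O(1)$, so $E|D_i|^4=O((nb)^{-2})$ uniformly in $i$. Hence $R_n=\sum'|D_i|^4$ satisfies

$$ER_n=O\big(1/(nb^2)\big)\to0 .$$

The Markov and Cauchy–Schwarz inequalities now give

$$\max_i|D_i|\le R_n^{1/4}\to_P0,\qquad n^{-1/2}{\sum}'|D_i|^2\le R_n^{1/2}\to_P0. \tag{7.2}$$

The first relation and (6.2) yield $\hat\Sigma_0\to_P\Sigma_0$. With probability tending to one, therefore, all $|D_i|<\kappa$ and (3.2) is defined. On this event, apply Taylor's formula to $\psi$ in (7.1). The constant terms vanish, and the total remainder is $o_p(1)$ by the second relation in (7.2). Put $A(t)=q(t)\psi'(m(t))$ on $I$ and $A=0$ elsewhere, where $\psi'$ is the $p\times2$ Jacobian matrix. Then

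$$S_n=n^{-1/2}{\sum}'A(t_i)D_i+o_p(1)=\frac1n{\sum}'A(t_i)r_i+n^{-1/2}\sum_j\bar A_j\varepsilon_j+o_p(1). \tag{7.3}$$

*Step 2: the linear terms.* Since the expression in braces in $\psi$ vanishes on $m(I)$,

$$A=q\,h(g)\,(-L-2g\Gamma,\ \ \Gamma)\quad\text{on }I.$$

By Lemma 6.1(b) and (6.2), the first term on the right of (7.3) tends to $d^*B\int_IfAm^{(k)}=\eta$.

For the second term, note that $\varepsilon_j=M(t_j)\,(\delta_j,\ \delta_j^2-\sigma^2(t_j))^T$, so that $\operatorname{cov}(\varepsilon_j)=V(t_j)$, where

$$M=\begin{pmatrix}1&0\\2g&1\end{pmatrix},\qquad V=M\begin{pmatrix}\sigma^2&\mu_3\\ \mu_3&\mu_4-\sigma^4\end{pmatrix}M^T .$$

The function $V$ is continuous, and $AM=q\,h(g)(-L,\ \Gamma)$ on $I$. By Lemma 6.1(c) and (6.2), the covariance matrix of the second term is

$$\frac1n\sum_j\bar A_jV(t_j)\bar A_j^T\to\int_IfAVA^T=\Sigma_1 .$$

Its summands are independent and centered, and $\sum_jE|n^{-1/2}\bar A_j\varepsilon_j|^4=O(1/n)$. Lyapunov's theorem gives $S_n\to_{\mathscr L}\mathscr N(\eta,\Sigma_1)$. The result follows from (7.1) and Slutsky's lemma. ∎

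PROOF OF COROLLARY 5.1. For $r=3,4$ we have $Ey_j^r=m_r(t_j)$, where

$$m_3=g^3+3g\sigma^2+\mu_3,\qquad m_4=g^4+6g^2\sigma^2+4g\mu_3+\mu_4$$

are continuous. By (A2) and Lemma 6.1(a), $\hat m_r(t_i)$ has variance $O(1/(nb))$ and a bounded mean. For regular $i$ the row of weights sums to one and is supported within $2b$ of $t_i$, so the mean is $m_r(t_i)+o(1)$. Hence

$$\frac1n{\sum}'|\hat m_r(t_i)-m_r(t_i)|\to_P0 .$$

The $i$th summand of $\hat\Sigma_1$ is affine in $(\hat m_3(t_i),\hat m_4(t_i))$, with coefficients that are continuous functions of $(t_i,\hat g(t_i),\hat\sigma^2(t_i),\hat\beta)$. By (7.2) and Theorem 4.1, these coefficients differ from their true values by $o_p(1)$, uniformly in $i$. With (6.2) this gives $\hat\Sigma_1\to_P\Sigma_1$, and so $\hat\Sigma\to_P\Sigma$. If $d^*=0$, then $\eta=0$, and the null distribution follows from Theorem 4.1.

Along a local sequence, the remainder in (6.3) after the term $m(t)$ is still $O(b^k+n^{-1})$. Together with (S3) and $d^*=0$, this gives $\max|r_i|\to0$. The moment bounds and the second derivative bounds in Step 1 are uniform in $n$. The functions $A$, $V$, $m_3$ and $m_4$ converge uniformly, and by Lemma 6.1(a), replacing $A$ by its limit changes $\bar A_j$ by $o(1)$. The preceding arguments therefore give $\sqrt n(\hat\beta-\beta_n)\to_{\mathscr L}\mathscr N(0,\Sigma)$ and $\hat\Sigma\to_P\Sigma$.

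Thus $T_n=|X_n+a_n|^2+o_p(1)$, where $X_n$ is asymptotically standard normal in $\mathbb R^\nu$ and the $a_n$ are nonrandom with $|a_n|^2\to\rho^2$. Every subsequence along which $a_n$ converges yields the limit $\chi^2_\nu(\rho^2)$. ∎

PROOF OF (4.2). Let $N\sim n/2$ be the number of design points in $I$, and let $A$ be the indicator of $I$. For large $n$ all rows of $(w_{ij})$ sum to one, so

$$\sqrt n(\hat\theta_0-1)=\frac{\sqrt n}N\sum_j\bar A_j(\delta_j^2-1)-\sqrt n\,U_n,\qquad U_n=\frac1N{\sum}'\hat g(t_i)^2 .$$

The first term tends in law to $\mathscr N(0,4)$ by Lemma 6.1(c), (6.2) and Lyapunov's theorem. Each $\hat g(t_i)$ is centered normal with variance $\sum_jw_{ij}^2\sim1/(2nb)$, uniformly in $i$, and is independent of all but $O(nb)$ of the others. Hence $E(2nbU_n)\to1$ and $\operatorname{var}(2nbU_n)=O(b)$, so that $2nbU_n\to_P1$. ∎

## REFERENCES

BABILUA, P., NADARAYA, E. and SOKHADZE, G. (2014). Functionals of Gasser–Muller estimators. *Turkish J. Math.* **38** 1090–1101.

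CATTANEO, M. D. and JANSSON, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* **86** 955–995.

DETTE, H. and WIECZOREK, G. (2008). Testing for a constant coefficient of variation in nonparametric regression. arXiv:0809.4937.

GASSER, T. and MÜLLER, H.-G. (1984). Estimating regression functions and their derivatives by the kernel method. *Scand. J. Statist.* **11** 171–185.

GOLDSTEIN, L. and MESSER, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.* **20** 1306–1328.

LINTON, O. (2001). Symmetrizing and unitizing transformations for linear smoother weights. *Comput. Statist.* **16** 153–164.

MASON, D. M., NADARAYA, E. and SOKHADZE, G. (2010). Integral functionals of the density. *Inst. Math. Stat. Collect.* **7** 153–168.

MÜLLER, H.-G. (1991). Smooth optimum kernel estimators near endpoints. *Biometrika* **78** 521–530.

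MÜLLER, H.-G. and STADTMÜLLER, U. (1987). Estimation of heteroscedasticity in regression analysis. *Ann. Statist.* **15** 610–625.

MÜLLER, H.-G. and ZHAO, P.-L. (1995). On a semiparametric variance function model and a test for heteroscedasticity. *Ann. Statist.* **23** 946–967.

NEWEY, W. K. and MCFADDEN, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4** 2111–2245. North-Holland, Amsterdam.
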